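# The Exact Number of Smooth Pieces That Must Meet in a Control Lyapunov Function

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study control Lyapunov functions assembled from smooth pieces, each of which can be decreased to first order, for smooth systems that are stabilizable by sampled-data feedback. For $k\ge2$, we show that a continuous such function with at most $k$ pieces meeting at each nonzero state exists if and only if the control cones admit a nowhere vanishing smooth selection with at most $k$ branches at each such state. We then determine the worst case in every dimension $n\ge2$. It is $\lceil n/2\rceil$, except for $n=2,4,6$, where it is $n/2+1$. The lower bounds also hold for discontinuous functions.

## I. INTRODUCTION

Let
$$\dot x=f(x,u),\quad (x,u)\in\mathbb R^n\times\mathbb R^m,\quad f(0,0)=0,\tag{1}$$
with $f$ smooth ($C^\infty$). Following [1,2], we call (1) *semi-globally asymptotically stabilizable by sampled-data feedback* (SDF-SGAS) if the following holds. For every ball centered at zero and all sampling times $0=t_1<t_2<\dots\to\infty$, some law $u=u(t,x(t_i))$, $t\in[t_i,t_{i+1})$, measurable and locally essentially bounded in $t$, makes zero stable and attracts the ball to it.

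Tsinias and Theodosis [1] approach this property by assembling a discontinuous Lyapunov function from functions $V_i$ assigned to regions $A_i$. Their construction involves the number $k(x)$ of regions meeting at $x$, on which no bound is imposed. We ask how many different functions must meet.

Put $M=\mathbb R^n\setminus\{0\}$. Closures, supports and local finiteness refer to $M$. We write $XV=DV\cdot X$, and fix a smooth function $\vartheta$ that vanishes on $(-\infty,0]$ and is positive elsewhere.

**Definition 1:** A *regional family* consists of disjoint open sets $A_i$, whose closures form a locally finite cover of $M$, and functions $V_i$, smooth near $cl(A_i)$, with
$$\inf_u DV_i(x)f(x,u)<0,\quad \forall x\in cl(A_i).\tag{2}$$
It has *multiplicity at most $k$* if, at each $x\in M$, the $V_i$ with $x\in cl(A_i)$ have at most $k$ distinct germs. It is a *Lyapunov family* if some continuous, positive definite, radially unbounded $W$ equals $V_i$ on each $A_i$.

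For single-input affine systems, (2) is the first-order alternative (30a,b) of [1], imposed on $cl(A_i)$.

**Definition 2:** A *field* is a smooth vector field $X$ on an open subset of $M$ such that each $X(x)$ is a finite nonnegative combination of vectors $f(x,u)$. If $X(x)\ne0$, the germ of $X/|X|$ at $x$ is its *direction* at $x$. A family of fields is *covering* if it has at least one direction at each point of $M$. It has *multiplicity at most $k$* if it has at most $k$ directions at each point.

Theorem 1 of Section II shows that, for an SDF-SGAS system and $k\ge2$, a Lyapunov family of multiplicity at most $k$ exists exactly when such a covering family does. Let $\kappa(n)$ be the least $k$ such that every SDF-SGAS system (1) on $\mathbb R^n$, with any $m$, has a Lyapunov family of multiplicity at most $k$. Section III proves that, for $n\ge2$,
$$\kappa(n)=\begin{cases}n/2+1,& n=2,4,6,\\ \lceil n/2\rceil,&\text{otherwise.}\end{cases}\tag{3}$$

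The closest earlier results are Rifford's semiconcave and stratified control Lyapunov functions [3,4] and the patchy constructions of [5,6]. A locally finite minimum of smooth functions in general position has at most $n+1$ active pieces, while classical obstructions such as Artstein's [7] only exclude $k=1$. Topological lower bounds for discontinuous feedback appear in [8]. Controllability by few vector fields was studied in [9], without prescribed control cones. Our examples use the classical trigonometric moments of atomic measures; see [10] for spaces of such measures and [11] for Euler classes and multivalued sections. Standard transversality and obstruction theory [12,13] are used freely.

A *path* of a family $\mathcal F$ of fields is a finite concatenation of compact forward integral arcs of its members. Up to parametrization, paths depend only on directions.

**Property 1:** There are radii $r_j$, $j\in\mathbb Z$, increasing from $0$ to $\infty$, such that every point of $C_j$ is joined to $T_j$ by a path in $O_j$, where
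$$C_j=\{r_j\le|x|\le r_{j+1}\},\quad T_j=\{r_{j-1}<|x|<r_j\},\quad O_j=\{r_{j-1}<|x|<r_{j+2}\}.\tag{4}$$

**Fact 1:** Arcs of nonnegative smooth combinations of members are uniform limits of rapidly switching paths. Since $T_j$ and $O_j$ are open, such arcs may be used in Property 1.

**Fact 2:** Suppose that every $x\in M$ can be steered by paths arbitrarily close to zero, within a ball that shrinks to zero as $x\to0$. Then Property 1 holds. Indeed, put $r_0=1$, choose $r_{-1},r_{-2},\dots$ by the shrinking assumption and $r_1,r_2,\dots$ by compactness of the $C_j$, and stop each path when $|x|=(r_{j-1}+r_j)/2$. In particular, approximation by piecewise constant controls shows that $\{f(\cdot,u)\}$ has Property 1 if (1) is SDF-SGAS.

Consider a locally finite cover of $M$ by open balls $B_i$ with compact closures, and functions $V_i$ smooth near $cl(B_i)$. Assume that
$$V(x):=\min\{V_i(x):x\in B_i\}\tag{5}$$
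satisfies $V<V_i$ on $\partial B_i$, tends to $-\infty$ at zero and tends to $+\infty$ at infinity. Then $V$ is continuous and the sets $K_i=\{x\in B_i:V_i(x)=V(x)\}$ are compact. We call $V$ a *descent function* for $\mathcal F$ if for every $i$ and $x\in K_i$ some $X\in\mathcal F$ has $XV_i(x)<0$. The next lemma is a converse theorem of the type in [3,6].

**Lemma 1:** $\mathcal F$ has Property 1 if and only if it has a descent function. In that case one can arrange that $X_iV_i<0$ on $cl(B_i)$ for a single $X_i\in\mathcal F$.

**Proof:** Let $V$ be a descent function, and let $R$ be the set reachable from $x$ within $\{V<V(x)+1\}$. If $c=\inf_RV$ is finite, it is attained at some $z\in cl(R)$. A short arc takes $z$, and hence all nearby points, into $\{V<c\}$, a contradiction. Thus Fact 2 applies.

Conversely, let $\gamma:[0,t]\to O_j$ join $x\in C_j$ to $T_j$. Let $\ell$ be a Lipschitz constant of its fields near their arcs. Put
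$$q_s(y)=\delta e^{(2\ell+1)s}-|y-\gamma(s)|^2,\qquad \psi=\max\{0,\max_s q_s\}.\tag{6}$$
For small $\delta>0$, $\psi$ is supported in $O_j$, $\psi(x)>0$, and $\{q_t>0\}\subset T_j$.

If $\psi(y)>0$ and $y\notin T_j$, the maximum is attained at some $s<t$. Let $X$ be the field followed just after $s$. The right derivative of $q_s(y)$ in $s$ is nonpositive, so
$$Xq_s(y)\ge(2\ell+1)\delta e^{(2\ell+1)s}-2\ell|y-\gamma(s)|^2>0.$$

Let $\psi_j$ be a maximum of finitely many such functions that is positive on $C_j$. Rescale so that $\min_{C_{j-1}}\psi_{j-1}=2\max\psi_j$. Then $U=-\log\max_j\psi_j$ is continuous and has the required limits, and $\psi_j$ is never maximal on $T_j$. Hence near each $y\in M$ there is a smooth $\phi_y\ge U$ with $\phi_y(y)=U(y)$ and $X_y\phi_y(y)<0$ for some $X_y\in\mathcal F$.

On a ball $B_y$ of small radius $\rho<\min\{1,|y|/2\}$ put
$$V_y(z)=\phi_y(z)+|z-y|^2-\rho^2/2.$$
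Then $X_yV_y<0$ on $cl(B_y)$ and $V_y>U$ on $\partial B_y$. Cover each $C_j$ by finitely many sets $\{V_y<U\}$ with $y\in C_j$. The resulting function (5) satisfies $U-1\le V<U$ and is as required. •

## II. THE MAIN RESULT

**Theorem 1 (Main Result):** Assume that (1) is SDF-SGAS and $k\ge2$. The following are equivalent.

(i) There is a regional family of multiplicity at most $k$.

(ii) There is a covering family of fields of multiplicity at most $k$.

(iii) There is a Lyapunov family of multiplicity at most $k$ whose function $W$ is, near each point of $M$, the minimum of at most $k$ smooth functions.

Thus, for $k\ge2$, allowing jumps between regions does not save a single piece.

**Remark 1:** Both hypotheses are needed. Artstein's system $\dot z=uz^2$, $z\in\mathbb C$, satisfies (ii) with $k=1$ but has no smooth control Lyapunov function [7]. The unstable system $\dot x=x$ satisfies (i) with $k=2$: take $A_i=\{2^i<|x|<2^{i+1}\}$ and $V_i=4^i/|x|$, $i\in\mathbb Z$. Since $|x|/4\le V_i\le|x|$ on $A_i$, this example also shows that [1, Lemma 2] needs a compatibility assumption between regions. We do not use that lemma.

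The proof rests on two lemmas. The first merges pieces that decrease in the same direction, using the familiar soft minimum.

**Lemma 2:** If a family of fields of multiplicity at most $k$ has Property 1, then (iii) holds.

**Proof:** Take $B_i,V_i,X_i$ from Lemma 1 and normalize $|X_i|=1$. Put $I(x)=\{i:x\in cl(B_i)\}$. Write $i\sim_xj$ if $i,j\in I(x)$ and $X_i=X_j$ near $x$. This relation has at most $k$ classes.

Choose $r(x)>0$ so that on the ball $B(x,2r(x))$ we have $I(y)\subset I(x)$, the $X_i$ with $i\in I(x)$ are defined, and $X_i=X_j$ whenever $i\sim_xj$. Take a locally finite smooth partition of unity with $\rho_a$ supported in $B(x_a,r(x_a))$. Take smooth $\chi_j\ge0$ supported in $B_j$ and positive on $K_j$. For a smooth $\delta:M\to(0,\infty)$ define
$$\theta_{ij}=\chi_j\sum_{a:\,i\sim_{x_a}j}\rho_a,\qquad S_i=\sum_j\theta_{ij}e^{-V_j/\delta},\qquad S=\max_iS_i.\tag{7}$$
Since $\theta_{jj}=\chi_j$, we have $S>0$.

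*Number of pieces.* Fix $x$, and list the centers $x_a$ with $x\in\operatorname{supp}\rho_a$ as $y_1,\dots,y_p$, by nonincreasing radius. For $s\le t$ we have $y_t\in B(y_s,2r(y_s))$. Hence
$$I(y_1)\supset\dots\supset I(y_p)\supset I(x),$$
and indices in $I(y_t)$ that are equivalent at $y_s$ are equivalent at $y_t$. So for $i\in I(x)$, the germ of $S_i$ at $x$ depends only on the class of $i$ at $y_1$.

Now let $S_i$ be any of the functions (7) with nonzero germ at $x$. Take the first $s$ such that $i\sim_{y_s}j$ for some $j\in I(x)$. Near $x$, every nonzero term of $S_i$ also occurs in $S_j$, so $S_i\le S_j$. Thus $S=\max_{i\in I(x)}S_i$ near $x$, and these functions have at most $k$ germs.

*Decrease.* Put $F_i=\{x\in cl(B_i):S_i=S\}$ and $U_i=-\delta\log S_i$. The compact sets $F_i$ cover $M$. With
$$t_j=(V_j-V)/\delta\ge0,\qquad N_i=\sum_j\theta_{ij}e^{-t_j},\qquad \lambda_j=\theta_{ij}e^{-t_j}/N_i,$$
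we have $U_i=V-\delta\log N_i$ and
$$DU_i=\sum_j\lambda_jDV_j-\frac{\delta}{N_i}\sum_je^{-t_j}D\theta_{ij}-\Big(\log N_i+\sum_j\lambda_jt_j\Big)D\delta.\tag{8}$$
On $F_i\cap K_j$ we have $N_i\ge\chi_j$. So $N_i$ and $1/N_i$ are bounded on $F_i$ independently of $\delta$, and the last two terms of (8) are $O(\delta+|D\delta|)$ there. Moreover, $\lambda_j>0$ implies $X_iV_j=X_jV_j$, which is negative and bounded away from zero.

Take for $\delta$ a partition of unity summed with sufficiently small positive coefficients. Then $X_iU_i<0$ and $|U_i-V|\le1$ on every $F_i$. The regions $A_i=\operatorname{int}F_i\setminus\bigcup_{j<i}F_j$ and the functions $e^{U_i}$ give (iii), with $W=S^{-\delta}$ and $W(0)=0$. •

Call a family $\mathcal X$ *$k$-generated* if near each point there are $k$ fields, possibly with zeros, that have the same set of directions as $\mathcal X$ at every point of that neighborhood. The second lemma absorbs an additional field into such a family.

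**Lemma 3:** Let $\mathcal T\subset M\times(\mathbb R^n\setminus\{0\})$ be open and invariant under positive scaling of vectors. Let $\mathcal X$ be $k$-generated, $k\ge2$, with a vector of $\mathcal T$ at every point. Let $D\Subset D'\Subset M$ be open balls. Let $g$ be a field and $h$ a smooth function on $D'$, with $gh=0$ and $Dh(x)v\neq0$ for all $(x,v)\in\mathcal T$, $x\in D'$.

Suppose that $\mathcal G\cup\mathcal X\cup\{g|_D\}$ has Property 1 for some family $\mathcal G$. Then $\mathcal G\cup\mathcal X'$ has Property 1, with the same radii, for some $k$-generated $\mathcal X'$ that has a vector of $\mathcal T$ at every point and the same directions as $\mathcal X$ outside $D'$.

**Proof:** Cover $cl(D)$ by open balls $b_\nu\Subset b'_\nu\Subset D'$, $\nu=1,\dots,p$, such that near $cl(b'_\nu)$ the family $\mathcal X$ has generators $Y_\nu,X_\nu,\dots$, with $Y_\nu$ in $\mathcal T$. Let $\sigma_\nu$ be the sign of $Y_\nu h$. For small $\varepsilon>0$ put
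$$H_\nu=\varepsilon(\mathbb Z+\nu/p),\qquad J_\nu=H_\nu+(-\varepsilon^3,\varepsilon^3).$$
Take cutoffs $\rho_\nu$, equal to $1$ on $b_\nu$ and supported in $b'_\nu$, and $\beta_\nu$, equal to $1$ on $H_\nu$ and supported in $J_\nu$. The functions $\chi_\nu=\rho_\nu\,\beta_\nu(h)$ have *disjoint* supports.

Near $\operatorname{supp}\chi_\nu$, replace $\mathcal X$ by its $\nu$th list of generators, with $X_\nu$ changed to
$$X'_\nu=(1-\chi_\nu)X_\nu+\chi_\nu\big(g+\varepsilon\,\vartheta(-\sigma_\nu X_\nu h)X_\nu\big).\tag{9}$$
The resulting family $\mathcal X_\varepsilon$ is $k$-generated. It has a vector of $\mathcal T$ everywhere, since $Y_\nu$ is kept on $\operatorname{supp}\chi_\nu$.

*Crossing the layers.* Let $Z$ have its directions in $\mathcal X$, with $Zh>0$ on a compact set $Q\subset D'$. We claim that from any $y\in Q$ with $h(y)\in J_\mu$, a path of $\mathcal X_\varepsilon$ of length $O(\varepsilon^2)$ raises $h$ to the end of that component of $J_\mu$.

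If $y$ is farther than $\varepsilon$ from $\operatorname{supp}\rho_\mu$, follow $Z$. Otherwise, if $\sigma_\mu=1$, follow $Y_\mu$. If $\sigma_\mu=-1$, some generator $X$ in the $\mu$th list has $Xh(y)\ge c>0$, with $c$ uniform by compactness. This generator either is kept or is $X_\mu$. In the latter case (9) gives $X'_\mu h\ge c'\varepsilon$ near $y$, again uniformly. The layer has width $2\varepsilon^3$ and the fields are uniformly bounded, so the claim follows. The same holds with the signs reversed.

Call a curve *reproducible* if, for all neighborhoods $O$ of its image and $T$ of its endpoint, there is a neighborhood of its initial point whose points are joined to $T$ within $O$ by paths of $\mathcal G\cup\mathcal X_\varepsilon$, for all small $\varepsilon$. This property passes to concatenations and to uniform limits with a fixed initial point. Arcs of $\mathcal G$ have it, as do arcs of $\mathcal X$ that avoid all $\operatorname{supp}\rho_\nu$. After subdivision two cases remain. By symmetry we take $\sigma_\nu=1$.

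**Case 1:** *An arc of $Z\in\mathcal X$ in $b'_\nu$.* For $\eta>0$, the open sets $\{Zh<0\}$ and $\{(Z+\eta Y_\nu)h>0\}$ cover a compact neighborhood of the arc. Using a Lebesgue number, concatenate short arcs of $Z$ lying in the first set and of $Z+\eta Y_\nu$ lying in the second. These curves converge to the given arc as $\eta\to0$, so it suffices to reproduce one short arc.

Follow its field outside the layers, using Fact 1, and cross the layers by the claim, applied to $Z$ or $Y_\nu$ respectively. Since $h$ is monotone, there are $O(1/\varepsilon)$ crossings. Their total length is $O(\varepsilon)$, and Gronwall's inequality concludes.

**Case 2:** *An arc of $g$ in $b_\nu$.* Following $Y_\nu$ and crossing the other layers, reach $\{h\in H_\nu\}$ by a path of length $O(\varepsilon)$. On this hypersurface $\chi_\nu=1$ and $X'_\nu h\le0$. So
$$X'_\nu-\frac{X'_\nu h}{Y_\nu h}\,Y_\nu=g+O(\varepsilon)\tag{10}$$
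is a nonnegative combination tangent to the hypersurface. Following it reproduces the arc.

Thus every path of the original family is reproducible. Only finitely many $O_j$ meet $D'$, and the $C_j$ are compact. Hence $\mathcal X'=\mathcal X_\varepsilon$ works for small $\varepsilon$. •

**Proof of Theorem 1:** Clearly (iii) implies (i).

*(i) implies (ii).* Choose controls $u_l$ and smooth $\rho_l\ge0$ with locally finite supports so that, by (2), the fields
$$X_i=\sum_l\rho_l\,\vartheta\big(-DV_i\,f(\cdot,u_l)\big)\,f(\cdot,u_l)$$
satisfy $X_iV_i<0$ on $cl(A_i)$. Choose $r(x)$ so that $B(x,2r(x))$ meets only those $cl(A_i)$ that contain $x$, the corresponding $V_i$ are defined on this ball, and those with equal germs at $x$ coincide on it.

Restrict $X_i$ to $\bigcup_{x\in cl(A_i)}B(x,r(x))$. Suppose $y$ lies in $k+1$ of these domains, and pick one ball containing $y$ from each. The center of the largest ball lies in all $k+1$ closures. So two of the $V_i$, and hence two of the $X_i$, coincide near $y$.

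*(ii) implies (iii).* By Fact 2 and Lemma 1, there are a descent function $V$ and unit fields $g_i$ on $B_i$ with $g_iV_i<0$. By (ii), there is a covering family of unit fields $Y_l$ of multiplicity at most $k$, with locally finite domains. Denote all these fields together by $Z_\alpha$. Let $E$ be the closed set on which all $Z_\alpha(x)$ that are defined are collinear.

**Step 1: a neighborhood of $E$.** Choose open sets $\Omega_\alpha$ with closures in the domains of the $Z_\alpha$, such that those of the $Y_l$ still cover $M$ and that of $g_i$ contains $K_i$. Let $\chi_\alpha\ge0$ be smooth and positive exactly on $\Omega_\alpha$.

On an open set $N\supset E$, any two vectors $Z_\alpha(x)$ with $x\in cl(\Omega_\alpha)$ form an angle below $\pi/4$ or above $3\pi/4$. They therefore fall into at most two clusters. On $N\cap\Omega_\alpha$, let $\hat Z_\alpha$ be the sum of $\chi_\beta Z_\beta$ over the cluster of $Z_\alpha$. These fields are smooth and have at most two germs at each point. Also $\langle\hat Z_\alpha,Z_\alpha\rangle>0$, and on $E$ the field $\hat Z_\alpha$ is a positive multiple of $Z_\alpha$.

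Choose open neighborhoods $N_1,N_2$ of $E$ with $cl(N_2)\subset N_1$ and $cl(N_1)\subset N$, such that $\hat g_iV_i<0$ on $K_i\cap N_1$. Let $\tau$ be a cutoff supported in $N$ and equal to $1$ on $N_1$. The nonvanishing fields
$$(1-\tau)Y_l+\tau\hat Y_l,\qquad \hat g_i|_{N_1}$$
form a covering family. It has at most two directions at points of $N_1$, and at most $k$ elsewhere.

Shrink the domains once more, so that their closures lie in the previous domains. Keep the covering property, and keep $K_i\cap cl(N_2)$ in the domain of $\hat g_i$. Call the result $\mathcal X_0$. Near each point, its normalized members are restrictions of at most $k$ smooth fields. Multiplying each of these by a nonnegative smooth function, positive exactly on the union of the corresponding domains, shows that $\mathcal X_0$ is $k$-generated.

**Step 2: the remaining states.** Let $x\in K_i\setminus N_2$. Some $Z_\alpha(x)$ is not collinear with $g_i(x)$, and the members of $\mathcal X_0$ have finitely many limiting values at $x$, all nonzero. For a suitable small $t>0$, the field $g=g_i+tZ_\alpha$ satisfies $gV_i(x)<0$, and $g(x)$ is collinear with none of these values. By the flow-box theorem, there is a function $h$ near $x$ with $gh=0$ and with $Dh(x)$ nonzero on all of them.

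Thus $gV_i<0$, and $Xh\ne0$ for all $X\in\mathcal X_0$, on the closure of a small ball $D'\subset B_i$ about $x$. Cover each compact set $K_i\setminus N_2$ by finitely many of the concentric half-size balls $D$. This gives a locally finite sequence $(D_l,D'_l,g^l,h_l)$, and $V$ is a descent function for $\mathcal X_0\cup\{g^l|_{D_l}\}_l$. By Lemma 1, this family has Property 1.

**Step 3: absorption.** Let $\mathcal T$ consist of the pairs $(x,v)$, $v\ne0$, such that $Dh_l(x)v\ne0$ whenever $x\in cl(D'_l)$. This set is open and contains all vectors of $\mathcal X_0$. Apply Lemma 3 successively to $g^1,g^2,\dots$, with $\mathcal G$ the family of fields not yet absorbed.

Each $O_j$ meets only finitely many $D'_l$. So after finitely many steps, no field $g^l$ remains in $O_j$ and the directions there stop changing. The limit family has multiplicity at most $k$ and has Property 1. Lemma 2 gives (iii). •

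## III. APPLICATIONS

Theorem 1 reduces the computation of $\kappa(n)$ to topology.

**Theorem 2:** Formula (3) holds for all $n\ge2$. Moreover, some SDF-SGAS system on $\mathbb R^n$ has the following property. For every regional family, even with $V_i$ only $C^1$, there is a point $x\in M$ at which the $DV_i(x)$ with $x\in cl(A_i)$ take at least $\kappa(n)$ distinct values.

This follows from Theorem 1 and the next two propositions.

**Proposition 1:** Assume that for every $x\in M$ there is $u$ with $f(x,u)\neq0$, as is the case under SDF-SGAS. A covering family of multiplicity at most $k$ exists if $k\ge2$ and $n<2k$, and also if $k\ge4$ and $n=2k$.

**Proof:** Every open cover of $M$ has a locally finite refinement made of $n+1$ families of disjoint open sets. Hence there are $n+1$ fields on $M$ without a common zero. Let $G(x)$ be the matrix with these columns.

For $1\le t\le p$, let $\mathcal C$ be the open convex cone of tuples $c=(a_1,\dots,a_p,P_1,\dots,P_t)$, with $a_j\in(0,\infty)^{n+1}$ and $P_j$ positive definite $n\times n$ matrices. Call $c$ *regular at $x$* if some $G(x)a_j$ is nonzero, or some $G(x)^TP_jG(x)$ has a simple largest eigenvalue. This is an open condition, and it always holds where $G$ has rank one.

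*A smooth map $c:M\to\mathcal C$ that is regular everywhere gives a covering family of multiplicity at most $p+t$.* For $j>t$, use the field $Ga_j$. For $j\le t$, let $\Omega$ be the open set where the largest eigenvalue of $G^TP_jG$ is simple, with unit eigenvectors $\pm e$. Note that $Ge\ne0$. On $R=\Omega\cup\{Ga_j\ne0\}$ choose a smooth $\sigma\ge0$, smaller than the entries of $a_j$, positive where $Ga_j=0$, and with support relative to $R$ contained in $\Omega$. The locally defined fields $G(a_j\pm\sigma e)$ have at most two germs at each point of $R$ and never vanish together.

*A generic $c$ is regular wherever $\operatorname{rank}G\ge d$, provided that*
$$dp+2t>n.\tag{11}$$
Locally on this open set, $Ga_j=0$ implies $d$ equations that are independent in $a_j$. The symmetric matrices whose largest eigenvalue is positive and has multiplicity $r\ge2$ form a submanifold of codimension $r(r+1)/2-1\ge2$ (the von Neumann–Wigner count). Its tangent vectors are the forms that are scalar on the top eigenspace. The map $P\mapsto G^TPG$ is transverse to it, since $G$ is injective on that eigenspace. So the nonregular pairs $(x,c)$ in question lie in countably many submanifolds of codimension at least $dp+2t$. By Thom's theorem, a Whitney-dense set of maps $c$ avoids them.

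**Case 1: $n<2k$.** Take $(p,t)=(k-1,1)$ and $d=2$ in (11).

**Case 2: $n=2k\ge8$.** Take $(p,t)=(k-2,2)$. Then (11) holds with $d=3$. Regularity on a closed set is Whitney-open, so it suffices to find $c$ regular on $\Sigma=\{\operatorname{rank}G\le2\}$.

Where the second singular value of $G$ exceeds the third, let $L$ be the plane spanned by the two leading left singular vectors, and let $\Pi$ be the orthogonal projection onto it. Give $L$ the inner product transported by $\Pi G$ from $(\ker\Pi G)^\perp$. Let $U$ be the open set where, in addition, $\Pi G$ maps $(0,\infty)^{n+1}$ onto $L$. Every $c$ is regular on $\Sigma\setminus U$, because $Ga=0$ with $a>0$ forces the columns of $G$ to span their linear hull positively.

Let $L'$ be the plane bundle of traceless symmetric forms on $L$. It has the same orientation character as $L$. Over $U$, consider the rank $n$ bundle
$$\xi=\xi'\oplus\xi'',\qquad \xi'=L\oplus L',\qquad \xi''=L\oplus L'\oplus L^{\oplus(k-4)}.$$
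The vectors $\Pi Ga_j$ and the traceless parts of $P_j|_L$ define a section $s_c$ of $\xi$. On $\Sigma\cap U$, regularity means $s_c\ne0$. At each point, $c\mapsto s_c$ is linear and maps $\mathcal C$ onto the fiber. So, by a partition of unity, every smooth section lifts to a smooth $c$.

Start from the constant $c^0$ with all $a_j=(1,\dots,1)$ and $P_j=I$. Its nonregular points in $\Sigma$ form a closed subset of $M$ contained in $U$. Enclose this set in the interior of an $n$-dimensional submanifold with boundary $D\subset U$ that is closed in $M$. On $\partial D\cap\Sigma$, *both* components $s',s''$ of $s_{c^0}$ are nonzero.

It suffices to find, on each component $D_0$ of $D$, a section that agrees with $s_{c^0}$ near $\partial D_0\cap\Sigma$ and has no zero on $D_0\cap\Sigma$. We can then lift it, keeping $c^0$ near $\partial D_0\cap\Sigma$, and interpolate to $c^0$ without changing its values on $\Sigma$.

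Since $\dim\partial D_0<n$, we may first remove any boundary zeros by a perturbation away from $\Sigma$. If $D_0\not\subset\Sigma$, we also delete from $D_0$ an interior point outside $\Sigma$. The only obstruction to a nonvanishing extension from the boundary is the relative Euler class in $H^n(D_0,\partial D_0;\mathbb Z_\xi)$, with coefficients twisted by the orientation of $\xi$. This group is zero if $D_0$ is noncompact.

It remains to treat a compact $D_0\subset\Sigma$. Then $s'$ and $s''$ are nonzero on all of $\partial D_0$. After an interior perturbation, their zero sets are transverse compact submanifolds of $\mathbb R^n$, without boundary and of complementary dimensions. The bundle $\xi'$ is orientable.

If $\xi$ is orientable over $D_0$, both submanifolds are oriented, the group is $\mathbb Z$, and the obstruction is their intersection number. Otherwise the group is $\mathbb Z_2$, and the obstruction is their intersection number modulo two. Either number is zero, since one submanifold can be translated away from the other. •

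**Proposition 2:** Let $q\ge1$, and suppose that $n\ge2q+1$ or $n=2q\le6$. Some SDF-SGAS system on $\mathbb R^n$ has the property that every regional family with $C^1$ functions has at least $q+1$ distinct gradients at some point.

**Proof:** We construct a compact $2q$-manifold $Z\subset M$, possibly with boundary, a Hermitian line bundle $L$ over $Z$, and a real linear bundle map $b:L\to\mathbb R^n$. The system is
$$\dot x=\sum_l u_l^2\,g_l(x),\tag{12}$$
where $g_l=b\,\xi_l$ on $Z$ for sections $\xi_l$ of $L$. The list of $g_l$ always includes the fields $\pm\phi\,\partial/\partial x_j$, with $\phi\ge0$ smooth, bounded and vanishing exactly on $Z$.

We will check that every state can be steered to zero. Near zero this can be done along a segment, and scaling $u$ completes any transfer within the first sampling interval. Hence (12) is SDF-SGAS.

Given a regional family, (2) shows that $\sum_l\vartheta(-g_lV_i)\,\xi_l$ is nonzero near $Z\cap cl(A_i)$ in $Z$. Let $\zeta_i$ be its normalization. At a given point, $\zeta_i$ depends only on $DV_i$. Take a partition of unity on $Z$ with $\rho_i$ supported within $\varepsilon$ of $Z\cap cl(A_i)$, and define a section of $L\oplus L^2\oplus\dots\oplus L^q$ by
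$$s=(s_1,\dots,s_q),\qquad s_j=\sum_i\rho_i\,\zeta_i^{\otimes j}.\tag{13}$$

It suffices to show that $s$ has a zero. Indeed, letting $\varepsilon\to0$ then gives a point $x$ and probability weights $p_i$, positive only if $x\in cl(A_i)$, such that
$$\sum_ip_i\zeta_i(x)^j=0,\qquad j=1,\dots,q,$$
where $L_x$ is identified with $\mathbb C$. If these $\zeta_i(x)$ took at most $q$ values, they would be roots of a polynomial $Q$ of degree at most $q$ with $Q(0)=1$. This would give $0=\sum_ip_iQ(\zeta_i(x))=1$.

**Case 1: $n\ge2q+1$.** Since $S^2\times\mathbb R$ embeds as an open subset of $\mathbb R^3$, induction embeds $(S^2)^q\times\mathbb R$ in $\mathbb R^{2q+1}$. So we may take $Z=(S^2)^q\subset M$, with a nonvanishing normal field $\mathbf n$. Let $c_1(L)$ be the sum of the generators of the factors. The bundle in (13) has Euler number
$$q!\,c_1(L)^q[Z]=(q!)^2\ne0,$$
so $s$ has a zero.

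To define $b$, take a section $\lambda$ of the real dual of $L$ that is transverse to zero. Its zero set $Z_0$ has normal bundle in $Z$ isomorphic to $L$ as a real bundle. Choose $b_0:L\to TZ$ mapping $L|_{Z_0}$ onto a complement of $TZ_0$, and put $b=\lambda\mathbf n+b_0$. Include in (12) compactly supported extensions of $\pm b\eta$, for finitely many sections $\eta$ spanning $L$ over $\mathbb R$.

From $Z_0$ one can leave $Z_0$ immediately, and from $Z\setminus Z_0$ one can leave $Z$ immediately. The system is symmetric, and fully actuated off $Z$. Hence all its orbits are open, and it is controllable.

**Case 2: $n=2q\le6$.** Define $Z$ as follows.

- For $n=2$, $Z$ is the unit disc with coordinate $z_1\in\mathbb C$, and $L$ is trivial. We set $z_2=0$.
- For $n=4$, $Z$ is the unit ball with coordinates $(z_1,z_2)\in\mathbb C^2$, and $L$ is trivial.
- For $n=6$, take a line bundle $L$ of degree one over $S^2$. Let $Z$ be the unit disc bundle of $L\oplus L$, with fiber coordinates $(z_1,z_2)$, and pull $L$ back to $Z$. Since $w_2(L\oplus L)=0$, this real bundle is trivial. So its total space embeds as a tubular neighborhood of $S^2$ in $\mathbb R^6$.

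Translate $Z$ away from zero, and let $b$ identify $L$ with the $z_1$-directions. Include in (12) the fields $bz_1$ and $bz_2$, cut off outside a neighborhood of $Z$. Include also $\pm\psi\,b\eta$ for spanning sections $\eta$, where $\psi\ge0$ is smooth and positive exactly on the interior of $Z$.

From every point of $Z$ one can make $z_1\ne0$, and then $bz_1$ leads out of $Z$. The complement of $Z$ is connected and fully actuated, so every state can be steered to zero.

On $\partial Z$, all $\zeta_i$ lie in the cone generated by $z_1$ and $z_2$. For $n=2$ this gives $s_1=z_1$ on $\partial Z$, so $s$ has a zero.

For $n=4,6$, observe that a nonzero positive measure on a closed half-circle cannot have both of its first two moments zero. Indeed, if the first vanishes, the measure is carried by the two endpoints, and then the second is nonzero. Interpolate linearly between the measures
$$\sum_i\rho_i\delta_{\zeta_i}\qquad\text{and}\qquad |z_1|\delta_{z_1/|z_1|}+|z_2|\delta_{z_2/|z_2|}.$$
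This deforms $(s_1,s_2)$, without zeros on $\partial Z$, to $(z_1+z_2,\ z_1^2/|z_1|+z_2^2/|z_2|)$. A further linear homotopy, again without zeros, gives
$$(z_1+z_2,\ z_1^2+z_2^2),\tag{14}$$
which has degree two on $\mathbb C^2$.

For $n=4$ this forces a zero of $s$. For $n=6$ it shows that the relative Euler class of $L\oplus L^2$ is twice the Thom class of $Z\to S^2$. The relative Euler number of $s$ is then $2\,c_1(L^3)[S^2]=6$, and again $s$ has a zero. •

**Remark 2:** The lower bounds concern the first-order condition (2). In Case 1 of Proposition 2, leaving $Z$, moving freely and retracing the exit arcs reaches a neighborhood of any state in arbitrarily short time with $|u|\le1$. So the single function $|x|^2$ satisfies the finite-time decrease condition (13a,b) of [1]. For every $n\ge3$ other than $4$ and $6$, replacing higher-order decrease by first-order decrease can therefore raise the multiplicity from $1$ to the largest possible value, $\lceil n/2\rceil$.
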